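# Feedback Can Increase the Capacity of Finite Field Multi-Way Relay Channels with Private Messages

Claude

*Autonomous unpublished manuscript*

**Abstract**—Under full data exchange, the capacity of the finite field adder multi-way relay channel depends only on the link capacities and is achieved without feedback. We study the same channel with private messages of equal rate, assuming that all links have the same noise distribution and positive capacity. For every simple matroid we construct a pattern of messages on which encoders without feedback, linear or not, can attain a genie-aided upper bound if and only if the matroid is almost multilinear over the prime subfield. With feedback, the bound is attained over every finite field whenever the matroid is a direct sum of matroids representable over finite fields. Hence the capacity without feedback can depend on the characteristic, and for one fixed pattern feedback strictly increases the capacity of every channel in the class.

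## I. Introduction

In the finite field adder multi-way relay channel (MWRC), a relay hears a noisy sum of the signals of $L$ users, and each user hears only the relay. Ong, Johnson, and Kellett [1] found its capacity when every user wants every message. They use functional-decode-forward (FDF), in which the relay decodes and broadcasts sums. The field enters their answer only through the link capacities, and they remark that feedback to the users' encoders is useless. We ask what becomes of these two facts when each message has a single destination.

Capacity regions with private messages are known for linear deterministic networks of three and four users [2], [3]. Feedback is useless in several modulo-additive two-way networks [4]. It can help when the noises are dependent [5], and in two-way relay channels of other kinds [6]. In network coding and index coding, matroids give problems in which the best *linear* rate depends on the characteristic [7]–[9]. The capacities of those problems involve no field, since a bit pipe can carry symbols from any alphabet.

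In this paper, we show that on an adder uplink without feedback, a mismatch of characteristic limits *all* codes, even though the demands contain no algebra. Feedback lets the users run a code of any characteristic at no cost in rate. When all links have the same noise distribution and positive capacity, this gives:

- for each prime $q$, a pattern of private messages on which feedback is useless exactly when the field has characteristic $q$;
- one pattern on which feedback increases the common-rate capacity over every finite field.

Noiseless channels are included. We know of no earlier result of either kind for this channel. The converse uses the polynomial Freiman–Ruzsa theorem of Gowers, Green, Manners, and Tao [10].

Sec. II gives the model and Sec. III an upper bound. Sec. IV builds a message pattern from a matroid, and Sec. V gives coding strategies for it. Sec. VI proves the converse and states the capacity theorem. Sec. VII compares the strategies on explicit matroids.

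## II. Channel Model

Let $\mathcal F$ be a finite field of characteristic $p$. Node $0$ is the relay.

- Uplink: $Y_0=X_1+\dots+X_L+N_0$.
- Downlink: $Y_i=X_0+N_i$, for $1\le i\le L$.

The noises are independent across nodes and channel uses, and are all distributed as one variable $N$. We assume
$$C=\log|\mathcal F|-H(N)>0,$$
with logarithms to base 2.

A *pattern* $D$ is a directed graph on the users. An arc from $i$ to $j$ is a message of $\kappa$ bits, owned only by $i$ and wanted only by $j$. The messages are independent and uniform. We write $\mathbf W$ for all of them, and $\mathbf W_\Phi$ for those owned by a set $\Phi$ of users.

As in [1], the relay's input is a function of its past outputs, and a user's input is a function of its own messages and past outputs. The encoders are *restricted* if each user's inputs depend only on its own messages. After $n$ channel uses, each user decodes from its outputs and its own messages.

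A rate $R$ is achievable if there are codes with $n\to\infty$, $\kappa/n\to R$, and vanishing error probability. The supremum of achievable rates is $C_{\rm fb}(D)$, or $C_{\rm res}(D)$ for restricted encoders.

## III. A Capacity Upper Bound

A set $\mathcal B$ of messages *unlocks* $D$ if all messages can be reached from $\mathcal B$ by repeating the following step: take a user whose own messages have all been reached, and add the messages it wants. Equivalently, $\mathcal B$ meets every directed cycle. The next bound is the usual genie argument (cf. [2], [3]).

**Theorem 1.** If $\mathcal B$ unlocks $D$ and $\alpha\ge1$ messages lie outside $\mathcal B$, then
$$C_{\rm res}(D)\le C_{\rm fb}(D)\le C/\alpha .$$

*Proof of Theorem 1:* Let $\Theta$ consist of the relay's outputs and all downlink noises. It determines every user's outputs. Given $\Theta$ and $\mathcal B$, running the decoders in turn recovers $\mathbf W$ whenever the code makes no error. Fano's inequality gives
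$$\alpha\kappa\le I(\mathbf W;\Theta)+o(n).\tag{1}$$
The downlink noises are independent of $\mathbf W$. Together with $\mathbf W$ and the relay's past outputs, they fix the users' current inputs. The chain rule therefore gives $I(\mathbf W;\Theta)\le nC$. ∎

## IV. A Message Pattern for Each Matroid

Let $M$ be a simple matroid with nonempty ground set $E$ and rank function $r$. It is *almost multilinear over* $\mathbb F_p$ if, along a sequence $d\to\infty$, there are subspaces $\mathcal C\subseteq(\mathbb F_p^d)^E$ whose projections satisfy
$$\dim\mathcal C|_B=d\,r(B)+o(d)\quad\text{for all }B\subseteq E.\tag{2}$$
This is the notion of [11], written in terms of codes. A representation of $M$ over $\mathbb F_p$ gives (2) with no error term, by taking $d$ copies of its row space.

We may assume in addition that
$$\text{a word of $\mathcal C$ that vanishes on $B$ vanishes on the closure of $B$.}\tag{3}$$
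Indeed, let $a$ lie in the closure of $B$. By (2), the values at $a$ of the words vanishing on $B$ form a subspace of dimension $o(d)$. Keep only the words whose value at $a$ lies in a fixed complement of it. Doing this for all pairs $(B,a)$ costs $o(d)$ dimensions.

### A. Points and Rules

Let $\Gamma$ be the triangulation of the sphere with vertices $1,\dots,6$ and faces
$$134,\quad 234,\quad 125,\quad 135,\quad 235,\quad 126,\quad 146,\quad 246 .$$
The edges $13,23,14,24$ are called *lanes*. The set $P$ of *points* consists of the pairs $(e,a)$, where $e$ is an edge and $a\in E$. A *rule* $J\to c$ derives the point $c$ from the set of points $J$. There are two kinds.

- Face rules: for each face and each $a$, any two edges of the face at $a$ give the third edge at $a$.
- Lane rules: for each lane $e$, circuit $Z$ of $M$, and $a\in Z$, we have $\{e\}\times(Z-a)\to(e,a)$.

The edge $12$ has no lane rules. It will carry a copy of $M$ that is hidden from most users by additive masks, an idea familiar from private circuits [12].

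To form a *base*, choose a basis $B_0$ of $M$. Take any spanning tree of $\Gamma$ at each $a\in B_0$, and the edges $15,16$ at each $a\notin B_0$. A base has $k=3r(E)+2|E|$ points, and every point lies in some base.

**Lemma 1.** The rules derive all of $P$ from any base.

*Proof of Lemma 1:* Suppose that the known edges at $a$ contain a spanning tree. The unknown edges then form a forest in the dual graph. If there are any, a leaf of this forest is a face with exactly one unknown edge, so a face rule applies. Thus all points at $B_0$ are derived. The lane rules then give the four lanes at every other $a$. With $15$ and $16$, these contain a spanning tree. ∎

### B. Users and Messages

A point is derived by several rules, whereas a private message has one destination. We handle this with a variant of the reduction to unicast in [13].

Introduce a *share* $t_\rho$ for each rule $\rho$. Let $\mathcal T_c$ be the set of shares of the rules deriving $c$, so that $|\mathcal T_c|\ge2$. Let $P^+$ consist of all points and shares. Each $v\in P^+$ has one *body*:
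$$b(c)=\mathcal T_c,\qquad b(t_\rho)=J\cup(\mathcal T_c-t_\rho)\quad\text{for }\rho=(J\to c).$$

The pattern $D_M$ has two users, $o_v$ and $u_v$, for each $v\in P^+$. Its messages are

- $W_v$, from $o_v$ to $u_v$;
- $W_{v,w}$, from $u_v$ to $o_w$, for each $w\in b(v)$.

A *seed set* contains all but one share from each $\mathcal T_c$. Given a base and a derivation of $P$ from it, form a seed set as follows. For each derived point, omit the share of the rule used. For each base point, omit an arbitrary share. The base together with this seed set is an *extended base*. It has
$$k^+=k+\sum_{c\in P}(|\mathcal T_c|-1)$$
elements, and the steps $b(v)\to v$ derive all of $P^+$ from it.

The messages $W_w$, $w\in b(v)$, unlock the messages $W_{v,w}$ and then $W_v$. So the messages $W_v$ of an extended base unlock $D_M$. From now on, $\alpha$ is the number of messages of $D_M$ minus $k^+$, and Theorem 1 gives the bound $C/\alpha$.

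### C. Assignments

Let $\mathbb F$ be any finite field, and let $\mathcal C\subseteq(\mathbb F^d)^E$ be a subspace satisfying (3). Choose
$$\phi_1=0,\qquad \phi_2,\phi_3,\phi_4\in\mathcal C,\qquad \phi_5,\phi_6\in(\mathbb F^d)^E .$$
For each edge $ij$ with $i<j$, put $x(ij,a)=\phi_j(a)-\phi_i(a)$. Give the shares in $\mathcal T_c$ any values in $\mathbb F^d$ with sum $x(c)$. These *assignments* $x$ form a vector space of dimension
$$3\dim\mathcal C+d\,(2|E|+k^+-k).\tag{4}$$

The values around a face have signed sum zero, and each lane carries a word of $\mathcal C$. Hence, for every $v\in P^+$, the value $x(v)$ is a fixed linear function of the values on $b(v)$.

## V. Functional-Decode-Forward with and without Feedback

### A. Uplink and Downlink

In each round of a *sum protocol*, every user submits a vector over $\mathbb F_p$ of a prescribed length, and the sum is announced to all. A submitted vector may depend on the user's own messages and on earlier sums. The *cost* is $\log p$ times the total length over all rounds.

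**Lemma 2.** Suppose that, along a sequence $\kappa\to\infty$, sum protocols with a fixed number of rounds and cost $\alpha\kappa+o(\kappa)$ deliver all messages. Then $C_{\rm fb}\ge C/\alpha$. If they have one round, then $C_{\rm res}\ge C/\alpha$.

*Proof of Lemma 2:* Linear codes achieve every rate below $C$ on each link [1, Theorem 2]. With coset-leader decoding, the error event depends only on the noise. Take such a code of length $n=\lceil\alpha\kappa/(C-\epsilon)\rceil$. For large $\kappa$, its message space, viewed over $\mathbb F_p$, can hold one slot for each round.

In each block, all users encode their slots with this code. The relay decodes the sum and broadcasts it in the next block.

Run $\tau$ independent copies of the protocol. Round $j$ of copy $i$ uses slot $j$ in uplink block $i+2j-2$ and downlink block $i+2j-1$. Unused slots hold zero. This takes $\tau+O(1)$ blocks, and for fixed $\tau$ the error probability vanishes as $\kappa\to\infty$. Let $\tau\to\infty$ and $\epsilon\to0$. With one round, no encoder uses its outputs. ∎

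### B. Restricted Encoders

**Lemma 3.** If $M$ is almost multilinear over $\mathbb F_p$, then $C_{\rm res}(D_M)=C/\alpha$.

*Proof of Lemma 3:* Take $\mathcal C$ satisfying (2) and (3), and regard messages of $\kappa=\lfloor d\log p\rfloor$ bits as vectors in $\mathbb F_p^d$. Let $\mathcal K$ be the space of tuples of the form $W_v=x(v)$, $W_{v,w}=x(w)$, where $x$ is an assignment. By (4), its codimension is $\alpha d+o(d)$.

The image of $\mathbf W$ modulo $\mathcal K$ is a sum with one term for each user. So it can be announced in one round, at cost $\alpha\kappa+o(\kappa)$. A tuple in $\mathcal K$ that vanishes on a user's own messages also vanishes on the messages that user wants. Hence every user can decode. Apply Lemma 2 and Theorem 1. ∎

### C. Encoders with Feedback

**Lemma 4.** If $M$ is a direct sum of matroids, each representable over some finite field, then $C_{\rm fb}(D_M)=C/\alpha$ for every $\mathcal F$.

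*Proof of Lemma 4:* Fix an extended base. No rule involves two summands, so assignments can be formed for each summand separately.

For a summand represented over $\mathbb F$, let $\mathcal C$ consist of $d=\lceil\kappa/\log|\mathbb F|\rceil$ copies of the row space. Restricting an assignment to the extended base is injective, and is therefore bijective by (4). Regard messages as elements of these alphabets. There is then a unique assignment $x$ with $x(v)=W_v$ on the extended base.

Label all the alphabets, in any injective way, by vectors in $\mathbb F_p^\ell$, where $\ell\log p=\kappa+O(1)$. Two users can *swap* labels in one round: they submit them, everyone else submits zero, and each subtracts its own label from the sum.

Process $P^+$ in the order of derivation, beginning with the extended base. For each $v$:

1. If $v$ is in the extended base, $o_v$ already knows $x(v)$. Otherwise, $u_v$ computes $x(v)$ from the values it has received on $b(v)$, and swaps it with $o_v$ for $W_v$.
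2. For every $v'$ with $v\in b(v')$, user $o_v$ swaps $x(v)$ with $u_{v'}$ for $W_{v',v}$.

At the end, every $u_v$ knows $x$ on $b(v)$. If $v$ is in the extended base, $u_v$ computes $x(v)=W_v$ without a further round. Each of the other $\alpha$ messages was delivered by one swap. The cost is $\alpha\kappa+O(1)$, and Lemma 2 applies. ∎

## VI. A Converse for Restricted Encoders

Suppose that $C_{\rm res}(D_M)=C/\alpha$. Take restricted codes with vanishing error probability and $\alpha\kappa=nC+o(n)$. We shall construct subspaces satisfying (2). We write $f\approx g$ for $f-g=o(\kappa)$.

### A. Removing the Noise

Let $K$ be the additive group of all $z\in\mathcal F$ such that $N+z$ is distributed as $N$. The reduced noise $\bar N=N\bmod K$ is invariant under no nonzero shift, and $C=\log|\mathcal F/K|-H(\bar N)$.

From now on, $X_j$ is the whole codeword of user $j$ reduced modulo $K$, and $S=\sum_jX_j$. The $X_j$ are independent vectors in an $\mathbb F_p$-space of dimension $O(\kappa)$.

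**Lemma 5.** $H(S)\le\alpha\kappa+o(\kappa)$. Given $S$ and a user's own messages, the messages it wants have entropy $o(\kappa)$.

*Proof of Lemma 5:* Let $Z$ be the reduced uplink noise sequence, let $Y=S+Z$, and let $V$ be the output sequence of user 1. Given $(\mathbf W,Z)$, the relay's output sequence is uniform on the coset $Y$. So $(\mathbf W,Z)\to Y\to V$ and $\mathbf W\to S\to V$ are Markov chains.

Since the encoders are restricted, every user's output sequence has the same joint law with $\mathbf W$. So every decoder works on $V$, and Fano's inequality gives the second claim. Moreover, (1) holds with $V$ in place of $\Theta$. Together with the capacity of the downlink, this gives
$$nC-o(n)\le I(S;V)\le I(S,Z;V)=I(Y;V)\le nC .$$
As $Z$ is independent of $S$, it follows that
$$I(Z;S,V)=o(n),\qquad H(Y|V)\le nH(\bar N)+o(n).\tag{5}$$

Put $Q_t=(V,S^{t-1},Z^{t-1})$. For $t$ uniform on $\{1,\dots,n\}$, let $\mu$ be the conditional law of $(S_t,Z_t)$ given $Q_t$, and let $\nu$ be its first marginal. By (5) and the chain rule,
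$$\mathbb E\,D(\mu\|\nu\times P_{\bar N})=\frac1n\sum_tI(Z_t;S_t,Q_t)\to0,$$
$$\frac1n\sum_tH(Y_t|Q_t)\le H(\bar N)+o(1).$$
Pinsker's inequality and the continuity of entropy now give
$$\mathbb E\,[H(\nu*P_{\bar N})-H(\bar N)]\le o(1).$$
The bracket is continuous and nonnegative in $\nu$. By strict concavity, it vanishes only at point masses. Compactness gives $\mathbb E H(\nu)\to0$, that is, $\sum_tH(S_t|Q_t)=o(n)$. Therefore
$$H(S|V)\le\sum_tH(S_t|Q_t)+I(S;Z|V)=o(n),$$
and so $H(S)\le nC+o(n)$. ∎

### B. The Messages Given the Sum

Pass to a subsequence along which
$$h(\mathcal X)=\lim H(\mathcal X|S)/\kappa$$
exists for every set $\mathcal X$ of messages. In the argument of $h$, an element $v\in P^+$ stands for $W_v$, and a user stands for its own messages.

We say that $\mathcal X$ *determines* $\mathcal Y$ if $h(\mathcal Y|\mathcal X)=0$, and that two sets are *equivalent* if each determines the other. A set is *free* if $h(\mathcal X)=|\mathcal X|$. Subsets of free sets are free. In this subsection, independence also refers to $h$.

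By Lemma 5, $w$ determines $W_{v,w}$, the user $u_v$ determines $v$, and $h(\mathbf W)\ge k^+$. So $b(v)$ determines $v$. An extended base thus determines $\mathbf W$ and has $k^+$ elements. Hence every extended base is free.

For $B\subseteq E$, put $z_B=\{12\}\times B$ and $F_B=\{12,15,16\}\times B$.

**Lemma 6.**

(a) $J$ determines $c$ for each rule $J\to c$, and $h(\Sigma|P)=|\Sigma|$ for each seed set $\Sigma$.

(b) Each user $u_v$ is equivalent to $b(v)$.

(c) $h(z_B)=r(B)$ and $h(F_B)=r(B)+2|B|$.

*Proof of Lemma 6:* (a) Let $\rho=(J\to c)$. Choose an extended base that contains $c$ and omits $t_\rho$. It derives $P$ without using $\mathcal T_c$, so by freeness $\mathcal T_c-t_\rho$ is independent of $P$. Hence
$$h(c|J)=h(c|J,\mathcal T_c-t_\rho)=0 .$$
Lemma 1 now gives $h(P)=k$. Since $P\cup\Sigma$ determines everything, $h(\Sigma|P)\ge k^+-k=|\Sigma|$.

(b) For any $t\in\mathcal T_c$, the set $\{c\}\cup(\mathcal T_c-t)$ is free by (a). It is determined by $\mathcal T_c$ and has the same size, so the two sets are equivalent. Also, for a rule $J\to c$ and $w\in J$, each of $J$ and $J-w+c$ lies in a base.

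These facts and (a) show that $b(v)-w+v$ is free for all $v\in P^+$ and $w\in b(v)$. But $v$ is determined by $b(v)-w$ together with $W_{v,w}$. So $h(W_{v,w})=1$, and $W_{v,w}$ is equivalent to $w$.

(c) By the face rules, each of $\{13,23,15\}\times B$ and $\{14,24,16\}\times B$ determines $z_B$. By the lane rules, each has $h\le2r(B)+|B|$.

Let $I$ be a maximal independent subset of $B$. The union of the two sets contains
$$(\{13,23,14\}\times I)\cup(\{15,16\}\times B),$$
which lies in a base. Submodularity gives
$$h(z_B)\le2\,(2r(B)+|B|)-(3r(B)+2|B|)=r(B).$$
Finally, $z_I\cup(\{15,16\}\times B)$ lies in a base, which gives both equalities. ∎

Thus each user $j$ is equivalent to a set $J_j\cup\Sigma_j$ whose size is the number $m_j$ of messages that $j$ owns. Here $J_j\subseteq P$ is free, and $\Sigma_j$ is a proper subset of one $\mathcal T_c$:

| user $j$ | $J_j$ | $\Sigma_j$ |
|---|---|---|
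| $o_c$ | $\{c\}$ | $\varnothing$ |
| $u_c$ | $\{c\}$ | $\mathcal T_c$ less one share |
| $o_t$, with $t\in\mathcal T_c$ | $\varnothing$ | $\{t\}$ |
| $u_{t_\rho}$, with $\rho=(J\to c)$ | $J$ | $\mathcal T_c-t_\rho$ |

In all four cases we say that $j$ is *attached* to $c$. For $a\in E$, define sets of users $\Phi_a\subseteq\Psi_a\subseteq\Omega_a$ as follows.

- $\Phi_a$ contains only $o_{(12,a)}$.
- $\Psi_a$ contains $o_{(12,a)}$, $u_{(12,a)}$, and the six users $u_{t_\rho}$ for the rules of the faces $125$ and $126$ at $a$.
- $\Omega_a$ contains all users attached to a point at $a$, except the users $u_{t_\rho}$ of lane rules.

The sets $\Omega_a$ are disjoint. Write $\Phi_B$ and $\Psi_B$ for the unions over $a\in B$.

**Lemma 7.**

(a) $h(j|\Phi_E)=m_j$ for $j\notin\Psi_E$.

(b) $h(j|\Psi_a)=m_j$ for $j\notin\Omega_a$.

(c) For every $B\subseteq E$,
$$\sum_{a\in B}h(\Phi_a)-h(\Phi_B)=\sum_{a\in B}h(\Psi_a)-h(\Psi_B)=|B|-r(B).$$

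*Proof of Lemma 7:* (a) The set $J_j$ is empty, or is one point off the edge $12$, or is two edges of a face not containing $12$, or is a lane over an independent set. In each case it is disjoint from $z_E$, and $J_j\cup z_{B_0}$ lies in a base for some basis $B_0$. By Lemma 6(c), $z_{B_0}$ is equivalent to $z_E$. Lemma 6(a) accounts for $\Sigma_j$.

(b) The set $\Psi_a$ is equivalent to the five points $12,15,25,16,26$ at $a$, together with their shares. It is therefore equivalent to $F_{\{a\}}\cup\Sigma^a$, where $\Sigma^a$ contains all but one share of each of these five points. Since $j$ is attached to none of them, $\Sigma_j\cup\Sigma^a$ lies in a seed set.

By Lemma 6(a), it remains to show that $J_j$ is independent of $F_{\{a\}}$. If $j\in\Omega_{a'}$ with $a'\ne a$, their union lies in a base, because $M$ is simple. Otherwise $J_j$ lies in a lane $e$. Choose a basis $B_0\ni a$. Then $(\{e\}\times B_0)\cup F_{\{a\}}$ lies in a base, and $\{e\}\times B_0$ determines $J_j$.

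(c) By Lemma 6, $h(\Phi_B)=r(B)$ and $h(\Psi_B)=r(B)+2|B|+\sum_{a\in B}|\Sigma^a|$. ∎

### C. Local Linear Statistics

Let $U_{\mathcal V}$ be uniform on a subspace $\mathcal V$ and independent of everything else. Define $\Delta(T,X)=H(T+X)-H(T)\ge0$, computed with independent copies of $T$ and $X$. For independent summands, data processing gives the Kaimanovich–Vershik inequalities [14]:
$$\Delta(T+T',X)\le\Delta(T,X),\qquad \Delta(T,X+X')\le\Delta(T,X)+\Delta(T,X').\tag{6}$$

We use the following case of [10, Theorem 1.3]. For each prime $p$ there is a constant $c_p$ such that every random vector $X$ in a finite $\mathbb F_p$-space admits a subspace $\mathcal V$ with
$$\Delta(X,U_{\mathcal V})+\Delta(U_{\mathcal V},X)\le c_p\,\Delta(X,X).\tag{7}$$
We combine it with pigeonholing over iterated sums, as in the asymmetric Balog–Szemerédi–Gowers theorem [15].

**Lemma 8.** Let $T=\sum_j\xi_j$ be a sum of a fixed number of independent vectors in an $\mathbb F_p$-space of dimension $O(\kappa)$. Suppose that $H(T-\xi_j)\approx H(T)$ for all $j$ in a set $\mathcal J$. Then there is a subspace $\mathcal V$ with
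$$H(T+U_{\mathcal V})\approx H(T),\qquad H(\xi_j\bmod\mathcal V)\approx0\quad(j\in\mathcal J).$$

*Proof of Lemma 8:* The hypothesis says that $\Delta(T-\xi_j,\xi_j)\approx0$. Put $X=\sum_{j\in\mathcal J}\xi_j$. By (6), $\Delta(T,X)\le\delta\kappa$ for some $\delta\to0$. Choose $m\to\infty$ with $2^m\delta\to0$.

Let $X^{(i)}$ be a sum of $2^i$ independent copies of $X$. Its entropy is nondecreasing in $i$ and is $O(\kappa)$ uniformly in $i$. So some $i<m$ has $\Delta(X^{(i)},X^{(i)})=O(\kappa/m)$. Apply (7) to this $X^{(i)}$. For $j\in\mathcal J$,
$$H(\xi_j\bmod\mathcal V)\le H(X^{(i)}\bmod\mathcal V)=\Delta(U_{\mathcal V},X^{(i)})\approx0 .$$
By (6) again,
$$\Delta(T,U_{\mathcal V})\le\Delta(T,X^{(i)})+\Delta(T+X^{(i)},U_{\mathcal V})\le2^m\delta\kappa+\Delta(X^{(i)},U_{\mathcal V})\approx0.\qquad∎$$

**Lemma 9.** Let $\Phi\subseteq\Psi$ be sets of users with $h(j|\Phi)=m_j$ for all $j\notin\Psi$. Then there is a linear map $\pi$ such that $A=\sum_{j\in\Psi}\pi X_j$ satisfies
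$$H(A|S)\approx0,\qquad H(\mathbf W_\Phi|A)\approx H(\mathbf W_\Phi|S).$$

*Proof of Lemma 9:* Put $T=\sum_{j\notin\Phi}X_j$. For $j\notin\Psi$,
$$H(T)-H(T-X_j)=I(\mathbf W_{\{j\}};S|\mathbf W_\Phi)\approx0 .$$
Apply Lemma 8 to these $j$, and let $\pi$ be reduction modulo $\mathcal V$. Then
$$I(\mathbf W_\Phi;\pi S)=H(S+U_{\mathcal V})-H(T+U_{\mathcal V})\ge H(S)-H(T)-o(\kappa).$$
Since $H(S)-H(T)=I(\mathbf W_\Phi;S)$, both claims hold with $\pi S$ in place of $A$. They hold for $A$ because $H(\pi S-A)\approx0$. ∎

### D. Recovering the Matroid

Let $r^*(B)=|B|-r(E)+r(E-B)$ be the rank function of the dual matroid $M^*$.

**Lemma 10.** Along a sequence $\kappa\to\infty$, there are independent vectors $A_a$, $a\in E$, in an $\mathbb F_p$-space of dimension $O(\kappa)$, whose sums $A_B=\sum_{a\in B}A_a$ satisfy $H(A_B)\approx\kappa\,r^*(B)$ for all $B$.

*Proof of Lemma 10:* By Lemma 7, we may apply Lemma 9 to $\Phi_E\subseteq\Psi_E$. This gives $A=\sum_aA_a$, where $A_a$ is a function of $\mathbf W_{\Psi_a}$. We may also apply it to each pair $\Psi_a\subseteq\Omega_a$. Call the resulting statistic $\sigma_a$. It is a function of $\mathbf W_{\Omega_a}$.

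Put $\sigma=(\sigma_a)_{a\in E}$ and $Q=(A,\sigma)$. The sets $\Omega_a$ are disjoint, so the $\mathbf W_{\Omega_a}$ remain independent given $\sigma$.

Since $H(Q|S)\approx0$, every set $\mathcal X$ of messages satisfies
$$H(\mathcal X|Q)\ge H(\mathcal X|Q,S)\approx H(\mathcal X|S).\tag{8}$$
With Lemma 9, this gives $I(\mathbf W_{\Phi_E};S|Q)\approx0$, and also
$$H(\mathbf W_{\Phi_B}|Q)\approx H(\mathbf W_{\Phi_B}|S),\qquad H(\mathbf W_{\Psi_a}|\sigma_a)\approx H(\mathbf W_{\Psi_a}|Q)\approx H(\mathbf W_{\Psi_a}|S).\tag{9}$$

Define $g(B)=I(\mathbf W_{\Psi_B};A|\sigma)$. By conditional independence and (9),
$$g(B)\approx\sum_{a\in B}H(\mathbf W_{\Psi_a}|Q)-H(\mathbf W_{\Psi_B}|Q).$$
By (8), (9), and Lemma 7(c), the right side is at most $\kappa(|B|-r(B))+o(\kappa)$. It is an average divergence between a joint law and the product of its marginals, so it cannot increase when each $\Psi_a$ is replaced by $\Phi_a$. Then (9) and Lemma 7(c) give the matching lower bound. Hence $g(B)\approx\kappa(|B|-r(B))$.

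Conditional independence also gives $g(B)=H(A|\sigma)-H(A_{E-B}|\sigma)$. Therefore
$$H(A_B|\sigma)=g(E)-g(E-B)\approx\kappa\,r^*(B).$$

It remains to remove the conditioning. The probabilities $\Pr\{\sigma=s\}$ are rational. Let $m$ be a common denominator. For each $s$, take $m\Pr\{\sigma=s\}$ independent samples of $(A_a)_{a\in E}$ conditioned on $\sigma=s$, and concatenate them. The new vectors are independent across $a$, and their sum over $B$ has entropy $mH(A_B|\sigma)$. Replace $\kappa$ by $m\kappa$. ∎

**Lemma 11.** $M$ is almost multilinear over $\mathbb F_p$.

*Proof of Lemma 11:* Take the vectors of Lemma 10, and put $d=\lfloor\kappa/\log p\rfloor$. Call $B$ *cyclic* if it is a union of circuits of $M^*$. Then $r^*(B-a)=r^*(B)$ for all $a\in B$. So Lemma 8, applied to $T=A_B$, gives a subspace $\mathcal V_B$ with
$$\dim\mathcal V_B\le d\,r^*(B)+o(d),\qquad H(A_a\bmod\mathcal V_B)\approx0\quad(a\in B).$$
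Let $\mathcal K_a$ be the intersection of the $\mathcal V_B$ over cyclic $B\ni a$. Then $H(A_a\bmod\mathcal K_a)\approx0$, so for every $B$,
$$\dim\sum_{a\in B}\mathcal K_a\ge\frac{H(A_B)}{\log p}-o(d)=d\,r^*(B)-o(d).\tag{10}$$

Choose linear maps $G_a:\mathbb F_p^d\to\mathcal K_a$ independently and uniformly. Define $G_B(y)=\sum_{a\in B}G_ay_a$ on $(\mathbb F_p^d)^B$. If the nonzero blocks of $y$ are those in $I'$, then $G_B(y)$ is uniform on $\sum_{a\in I'}\mathcal K_a$. For $I$ independent in $M^*$, (10) therefore gives
$$\mathbb E\,|\ker G_I|\le\sum_{I'\subseteq I}p^{\,d|I'|-\dim\sum_{a\in I'}\mathcal K_a}=p^{o(d)}.$$
Summing over $I$, we can fix maps for which all these kernels have dimension $o(d)$. Then $\operatorname{rank}G_B\ge d\,r^*(B)-o(d)$ for every $B$.

For the reverse inequality, let $B'$ be the union of the circuits of $M^*$ contained in $B$. Then
$$\operatorname{rank}G_B\le\dim\mathcal V_{B'}+d\,|B-B'|\le d\,r^*(B)+o(d).$$
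Finally, $\mathcal C=\ker G_E$ satisfies
$$\dim\mathcal C|_B=\dim\ker G_E-\dim\ker G_{E-B}=d\,r(B)+o(d).\qquad∎$$

### E. The Capacity Theorem

Lemmas 3, 4, and 11 together give the main result.

**Theorem 2.** Consider an adder MWRC over a finite field of characteristic $p$, in which all links have the same noise distribution and capacity $C>0$. Let $M$ be a simple matroid, with $D_M$ and $\alpha$ as in Sec. IV.

1. $C_{\rm res}(D_M)=C/\alpha$ if $M$ is almost multilinear over $\mathbb F_p$. Otherwise $C_{\rm res}(D_M)<C/\alpha$.
2. $C_{\rm fb}(D_M)=C/\alpha$ if $M$ is a direct sum of matroids, each representable over some finite field.

*Remark 1:* On these patterns, whenever arbitrary restricted codes attain the bound, FDF with linear encoders attains it too.

## VII. Comparison of Coding Strategies

### A. A Pattern for Each Characteristic

For a prime $q$, let $M_q$ be Lazarson's matroid [16]. It consists of the unit vectors $e_0,\dots,e_q$ of $\mathbb F_q^{q+1}$, their sum $s$, and the vectors $f_i=s-e_i$. It is simple, and $M_2$ is the Fano plane. The next lemma is the classical argument with error terms. For $q=2$, see also [9].

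**Lemma 12.** $M_q$ is almost multilinear over $\mathbb F_p$ if and only if $p=q$.

*Proof of Lemma 12:* Only necessity needs proof. Take $\mathcal C$ satisfying (2) and (3). Let $\mathcal C_i$ consist of the words that vanish at all $e_j$ with $j\ne i$. It has dimension $d+o(d)$, and by (3) evaluation at $s$ is injective on it. So for large $d$ there are words $y^i\in\mathcal C_i$, $0\le i\le q$, with a common nonzero value at $s$.

Fix $j$. The words $y^i$ with $i\ne j$ agree at $s$ and $e_j$, so they have a common value $\gamma_j$ at $f_j$. It is nonzero, because $e_j$ and $f_j$ span $s$. Also, $y^j$ vanishes at $f_j$.

The word $\sum_iy^i-q\,y^0$ therefore vanishes at $f_1,\dots,f_q$ and equals $q\gamma_0$ at $f_0$. Since $\sum_if_i=0$ in $\mathbb F_q^{q+1}$, (3) forces $q\gamma_0=0$. Hence $p=q$. ∎

**Theorem 3.** For every channel as in Theorem 2:

1. For each prime $q$, $C_{\rm fb}(D_{M_q})=C/\alpha$, and restricted encoders attain this rate if and only if $p=q$.
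2. For $M=M_2\oplus M_3$, we have $C_{\rm res}(D_M)<C_{\rm fb}(D_M)=C/\alpha$.

In each case, $\alpha$ depends only on the pattern.

*Proof of Theorem 3:* Apply Theorem 2 and Lemma 12. For the second part, (2) passes to each summand by projection, and $p$ cannot equal both 2 and 3. ∎

Joining two incompatible characteristics in this way follows [7]. By the first part, two channels with equal link capacities and different characteristics have different restricted capacities for some pattern.

### B. Discussion

If the relay decodes every message, the uplink limits the rate on $D_{M_q}$ to $C/(\alpha+k^+)$. FDF without feedback raises it to $C/\alpha$ when $p=q$. When $p\ne q$, no restricted encoders reach $C/\alpha$, whatever the relay does.

FDF with feedback reaches $C/\alpha$ in both cases. A swap moves data in two directions for the price of one, and is indifferent to how the data are labeled. The users can thus run a code over $\mathbb F_q$ against the direction of the messages, and that code delivers $k^+$ messages at no extra cost.

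Our patterns are large: $D_{M_2}$ has 896 users. The converse shows that the gain from feedback is positive, but does not estimate it. We do not know the smallest number of users for which feedback helps, or whether the capacity with feedback can also depend on the characteristic.
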